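# Mean-Field Variance Optimization: Existence of Lipschitz Minimizers and Optimal Controls under a Lipschitz Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-field control problem whose cost is the control energy on $[0,T]$ minus $1/(2\lambda)$ times the final variance. For the uniform measure on $[-1,1]$ and controls in $[-1,1]$, Bonnet and Rossi found that Lipschitz minimizers fail to exist exactly when $0<\lambda\le T$. In this range, we give a necessary and sufficient condition for their existence in any dimension, for any compact convex control set and any atomless, compactly supported initial measure. The threshold $\lambda=T$ is not universal: it fails for the uniform measure on a suitable triangle, with controls in a suitable ellipse.

In the same range, we then require the controls to be $L$-Lipschitz and to take values in the unit ball of $\mathbb R^d$. If the initial density is a positive constant within distance $4/L$ of the point where the population splits, we find the optimal control in closed form. If the density is only continuous and positive at that point, the loss caused by the bound is asymptotic to an explicit constant times $L^{-(d+1)}$.

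*Keywords:* Mean-Field Optimal Control, Continuity Equations, Regularity of Minimizers.

## 1. Introduction

A large population of identical agents is commonly described by its distribution $\mu(t)$, which evolves by a continuity equation. A control for such a model is a vector field that each agent evaluates at its own position. Lipschitz regularity of this field makes the equation well posed, and allows the same control to be applied to finitely many agents.

Mean-field optimal controls are known to exist when a Lipschitz bound is imposed (Fornasier and Solombrino (2014)) and when merely measurable fields are allowed (Fornasier et al. (2019); Cavagnari et al. (2022)). Without an imposed bound, Lipschitz minimizers have been obtained under coercivity (Bonnet and Rossi (2021b)) or convexity assumptions (Ciampa and Rossi (2023)). The variance problem of Bonnet and Rossi (2021a) shows that some assumption is needed. It also appears in Bonnet and Rossi (2021b, Section 6), and Almi et al. (2025) use it to illustrate optimality conditions for irregular controls.

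In this article we address two questions about this problem. For which data does it have a Lipschitz minimizer? When it has none, what is the best control with a prescribed Lipschitz constant?

Fix $T>0$, $\lambda\neq0$, a nonempty compact convex set $U\subset\mathbb R^d$ and a compactly supported probability measure $\mu^0$. We write $\bar\mu$ for the mean of a measure $\mu$, and $\operatorname{Var}(\mu)=\int|x-\bar\mu|^2d\mu$.

> **$(\mathcal P_\infty)$** Minimize
> $$\mathcal C(u):=\frac12\int_0^T\!\!\int|u(t,x)|^2\,d\mu(t)(x)\,dt-\frac1{2\lambda}\operatorname{Var}(\mu(T)),$$
> where
> - $u:[0,T]\times\mathbb R^d\to U$ is measurable in time and $\int_0^T\operatorname{Lip}(u(t,\cdot))\,dt<\infty$,
> - $\mu(\cdot)$ solves $\partial_t\mu+\nabla\cdot(u\mu)=0$ with $\mu(0)=\mu^0$.

We call $(\mathcal P_\infty^L)$ the same problem restricted to *$L$-Lipschitz controls*, meaning that $\operatorname{Lip}(u(t,\cdot))\le L$ for all $t$. The two infima are denoted by $\mathcal V$ and $\mathcal V_L$. In the discrete problem $(\mathcal P_N)$, the agents start from arbitrary positions, obey $\dot x_i=u_i(t)\in U$ and have empirical measure $\mu_N(t)$. Its cost is $\frac1{2N}\sum_i\int_0^T|u_i|^2dt-\frac1{2\lambda}\operatorname{Var}(\mu_N(T))$.

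The main theorem of Bonnet and Rossi (2021a) concerns $d=1$, $U=[-1,1]$ and $\mu^0=\frac12\chi_{[-1,1]}$. For $\lambda<0$ or $\lambda>T$, it provides a Lipschitz minimizer that is the limit of the discrete ones. For $\lambda\in(0,T]$ it states that there is none, with a sketched proof.

To state our results, let $\pi$ be the projection onto $U$, let $s(t):=\lambda-T+t$, and write $\hat z:=z/|z|$. For $\lambda\in(0,T]$, set
$$h(z):=\max_{v\in U}\Big[\langle z,v\rangle+\frac{T-\lambda}2|v|^2\Big],\qquad F(c):=\int\Big[\frac12|x-c|^2+Th(x-c)\Big]d\mu^0(x),\tag{1}$$
and let $S(z)$ be the set of maximizers defining $h(z)$. The function $F$ is strongly convex, and we denote its minimizer by $m$.

**Theorem 1 (Existence of Lipschitz minimizers).**

(a) *Let $\lambda<0$ or $\lambda>T$. The equation*
$$c=\int\Big[x+T\pi\Big(\frac{x-c}{\lambda-T}\Big)\Big]d\mu^0(x)\tag{2}$$
*has a unique solution $c$, and $u^*(t,y):=\pi\big((y-c)/s(t)\big)$ is optimal for $(\mathcal P_\infty)$. The solution of $(\mathcal P_N)$ satisfies*
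$$|u_i^*(t)-u^*(t,y)|\le C(\lambda,T)\big(|x_i^*(t)-y|+W_1(\mu_N(0),\mu^0)\big).$$

(b) *Let $\lambda\in(0,T]$ and let $\mu^0$ be atomless. Then $\mathcal V=\inf_L\mathcal V_L=-F(m)/\lambda$. Problem $(\mathcal P_\infty)$ has a minimizer if and only if there is a Lipschitz map $v:\operatorname{supp}\mu^0\to U$ such that*
$$v(x)\in S(x-m)\ \text{ for all }x\in\operatorname{supp}\mu^0,\qquad\int(x+Tv(x))\,d\mu^0(x)=m.\tag{3}$$
*In that case, some minimizer is Lipschitz jointly in time and space.*

Part (a) is a routine extension of the known coercive case, included for completeness. Part (b) has the following geometric consequences.

**Corollary 2.** *Let $\lambda\in(0,T]$ and let $\mu^0$ be atomless.*

(i) *If $U$ is the closed unit ball, a minimizer exists if and only if $x\mapsto(x-m)/|x-m|$ is Lipschitz on $\operatorname{supp}\mu^0\setminus\{m\}$. This never happens when the support is convex. For $d=1$, it happens exactly when $\mu^0$ vanishes on $(m-\varepsilon,m)$ or on $(m,m+\varepsilon)$ for some $\varepsilon>0$.*

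(ii) *If $U$ is a polytope with $0$ in its interior, and $\mu^0$ is absolutely continuous with connected support, there is no minimizer.*

(iii) *For every $T>0$, there are a filled ellipse $U\subset\mathbb R^2$ centered at $0$, a triangle and $\lambda_0\in(0,T)$ such that, for $\mu^0$ uniform on the triangle, a minimizer exists for all $\lambda\in(\lambda_0,T]$.*

Our main result solves $(\mathcal P_\infty^L)$ when $U$ is the unit ball, whose volume we denote by $\omega_d$. The candidate is the $L$-Lipschitz control
$$u_L(t,y):=\pi\Big(\frac{y-m}{\max\{1/L,\ \lambda-T+t\}}\Big).\tag{4}$$

**Theorem 3 (Main result).** *Let $U$ be the closed unit ball, let $\lambda\in(0,T]$ and let $\mu^0$ be atomless.*

(a) *Suppose that $\mu^0$ has constant density $\rho>0$ on the ball $B(m,4/L)$. Then $u_L$ is optimal for $(\mathcal P_\infty^L)$, and every optimal control has the same flow as $u_L$ on $\operatorname{supp}\mu^0$. Moreover $\mathcal V_L-\mathcal V=\rho\,G(L)$, where $G(L)$ is the explicit integral (16).*

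(b) *Suppose that near $m$ the measure $\mu^0$ has a density $\rho(\cdot)$ that is continuous at $m$. As $L\to\infty$, both $L^{d+1}(\mathcal V_L-\mathcal V)$ and $L^{d+1}(\mathcal C(u_L)-\mathcal V)$ converge to $\kappa\,\rho(m)$, where*
$$\kappa=\begin{cases}\dfrac{\omega_d}{d(d+1)}\Big(\dfrac T\lambda-\dfrac{d+1}{d+2}\Big)&\text{if }\lambda<T,\\[3mm]\dfrac{\omega_d}{d+2}\displaystyle\int_0^1(1-e^{-dr})(1-r)r^{d-1}\,\mathrm dr&\text{if }\lambda=T.\end{cases}\tag{5}$$

(c) *For $d=1$, $\mu^0=\frac12\chi_{[-1,1]}$ and $L\ge\max\{4,1/\lambda\}$,*
$$\mathcal V_L-\mathcal V=\frac1{L^2}\Big[\frac T{2\lambda}-\frac13-\frac1{3\lambda L}+\Big(\frac1{\lambda L}-\frac13\Big)e^{-1-L(T-\lambda)}\Big].\tag{6}$$

No symmetry is required of the competing controls, nor of $\mu^0$ away from $m$. For the original problem, (6) replaces the non-existence statement by the exact distance to optimality. We are not aware of an earlier solution of $(\mathcal P_\infty^L)$ in this regime.

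Several of our tools are classical. Removing the variance by an auxiliary parameter is standard in mean-variance control (Zhou and Li (2000)). The proof of Theorem 1(b) uses the non-crossing of monotone displacements (McCann (1997)) and a simple case of purification (Dvoretzky et al. (1951)). It also uses the device of moving separated cells while discarding a small mass (see Duprez et al. (2019)). Lemma 5 is a standard verification argument. The main new ingredient is the sharp lower bound of Proposition 6.

Section 2 collects preliminaries. We prove Theorem 1 and Corollary 2 in Section 3. In Section 4 we prove Theorem 3 and compare the ball with the cube. Section 5 concludes.

## 2. Transport equations and constant velocities

We recall the method of characteristics (Ambrosio et al. (2008, Section 8.1)). The flow maps $\Phi_t$ of an admissible control are bi-Lipschitz homeomorphisms of $\mathbb R^d$, both $\Phi_t(x)$ and $\Phi_t^{-1}(x)$ are continuous in $(t,x)$, and $\mu(t)=(\Phi_t)_\#\mu^0$. For an $L$-Lipschitz control, $\operatorname{Lip}(\Phi_t)\le e^{Lt}$.

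We write $\mathcal L^d$ for the Lebesgue measure, $M:=\max_{v\in U}|v|$ and $W_1(\mu,\nu):=\sup_{\operatorname{Lip}(f)\le1}\int f\,d(\mu-\nu)$. We will use the elementary inequality
$$|\hat y-\hat z|\le2|y-z|/|z|\qquad(y,z\neq0).\tag{7}$$

For a Borel map $v$ with values in $U$, the cost of moving each $x$ with constant velocity $v(x)$ is
$$J(v):=\frac T2\int|v|^2d\mu^0-\frac1{2\lambda}\operatorname{Var}\big((\mathrm{id}+Tv)_\#\mu^0\big).$$
The mean velocity $v_u:=(\Phi_T-\mathrm{id})/T$ of an admissible control is Lipschitz and takes values in $U$. Expanding the square gives
$$\mathcal C(u)=J(v_u)+\frac12\int\!\!\int_0^T|u(t,\Phi_t(x))-v_u(x)|^2\,dt\,d\mu^0(x).\tag{8}$$

**Lemma 4.** *Let $K\subset\mathbb R^d$ and let $v:K\to U$ be Lipschitz and monotone, i.e. $\langle v(x)-v(x'),x-x'\rangle\ge0$. There is a Lipschitz map $u:[0,T]\times\mathbb R^d\to U$ whose flow satisfies $\Phi_t(x)=x+tv(x)$ on $K$.*

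*Proof.* Let $y=x+tv(x)$ and $y'=x'+t'v(x')$. By monotonicity,
$$|x-x'|\le|x-x'+t(v(x)-v(x'))|\le|y-y'|+M|t-t'|.$$
Hence $(t,x+tv(x))\mapsto v(x)$ is well defined and Lipschitz. Extend each component to a Lipschitz function on $[0,T]\times\mathbb R^d$, and compose with $\pi$. $\square$

## 3. Solution of $(\mathcal P_\infty)$

### 3.1 The cases $\lambda>T$ and $\lambda<0$

*Proof of Theorem 1(a).* The quadratic part of $J$ is at least $\frac T2\min\{1,1-T/\lambda\}\|v\|^2_{L^2(\mu^0)}$. So $J$ has a unique minimizer $v$ in the closed convex set $L^2(\mu^0;U)$. Put $c=\int(x+Tv)\,d\mu^0$. The first-order condition says that, for $\mu^0$-a.e. $x$, the vector
$$\frac{x+Tv-c}\lambda-v=\frac{s(t)}\lambda\Big(\frac{x+tv-c}{s(t)}-v\Big)$$
lies in the normal cone to $U$ at $v=v(x)$. Since $s(t)/\lambda>0$, this means that
$$v(x)=\pi\Big(\frac{x+tv(x)-c}{s(t)}\Big)\quad\text{for all }t\in[0,T].\tag{9}$$
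Taking $t=0$ shows that $c$ solves (2). By (9), the lines $x+tv(x)$ are trajectories of $u^*$. Thus $\mathcal C(u^*)=\min J$, and $u^*$ is optimal by (8).

Let $\Gamma_{\mu^0}(c)$ be the left side of (2) minus its right side. Since $\pi$ is monotone and $1$-Lipschitz, $\Gamma_{\mu^0}$ is strongly monotone with constant $\min\{1,\lambda/(\lambda-T)\}>0$. Hence $c$ is unique.

The same argument, with averages over the $N$ agents in place of integrals, gives $u_i^*(t)=\pi\big((x_i^*(t)-c_N)/s(t)\big)$, where $\Gamma_{\mu_N(0)}(c_N)=0$. We have $|\Gamma_\mu-\Gamma_\nu|\le(1+T/|\lambda-T|)W_1(\mu,\nu)$, so $|c_N-c|\le C\,W_1(\mu_N(0),\mu^0)$. The estimate follows because $|s(t)|\ge\min\{|\lambda|,|\lambda-T|\}$. $\square$

### 3.2 The case $\lambda\in(0,T]$

The set-valued map $S$ has a closed graph. Its selections are monotone, as one sees by adding two maximality inequalities. Writing $\operatorname{Var}(\nu)=\int|y-m|^2d\nu-|\bar\nu-m|^2$, we get
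$$\begin{aligned}J(v)+\frac{F(m)}\lambda={}&\frac T\lambda\int\Big[h(x-m)-\langle x-m,v\rangle-\frac{T-\lambda}2|v|^2\Big]d\mu^0\\&+\frac1{2\lambda}\Big|\int(x+Tv)\,d\mu^0-m\Big|^2,\end{aligned}\tag{10}$$
and both terms on the right are nonnegative.

The one-sided derivative of $h$ at $z$ in the direction $e$ is $\max_{v\in S(z)}\langle v,e\rangle$. The minimality of $m$ therefore gives
$$\int\Big[\langle x-m,e\rangle+T\max_{v\in S(x-m)}\langle v,e\rangle\Big]d\mu^0\ge0\quad\text{for all }e\in\mathbb R^d.\tag{11}$$
In particular, if $S(x-m)$ is a singleton for $\mu^0$-a.e. $x$, the second condition in (3) follows from the first. None of these facts uses the convexity of $U$.

*Proof of Theorem 1(b).* By (8) and (10), $\mathcal V\ge-F(m)/\lambda$. We show that Lipschitz controls approach this bound.

Let $\tilde U\subset U$ be finite and $\varepsilon$-dense, and define $\tilde h,\tilde S,\tilde F,\tilde m$ with $\tilde U$ in place of $U$. The Borel sets $\Omega_I:=\{x:\tilde S(x-\tilde m)=I\}$, for $\emptyset\ne I\subset\tilde U$, partition $\mathbb R^d$. Since $\mu^0$ is atomless, each $\Omega_I$ can be split into pieces with any prescribed proportions of its mass. Thus every point of the compact convex set
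$$Q:=\sum_I\mu^0(\Omega_I)\operatorname{conv}(I)$$
is the integral of a Borel selection of $\tilde S(\cdot-\tilde m)$.

By (11) for $\tilde U$, the support function of $\bar\mu^0-\tilde m+TQ$ is nonnegative, so this set contains $0$. Hence some selection $\tilde v$ satisfies $\int(x+T\tilde v)\,d\mu^0=\tilde m$, and $J(\tilde v)=-\tilde F(\tilde m)/\lambda$ by (10). Now $|\tilde m-\bar\mu^0|\le TM$ and $h(z)-\tilde h(z)\le\varepsilon(|z|+TM)$. Therefore, with $C$ independent of $\varepsilon$,
$$J(\tilde v)\le-F(\tilde m)/\lambda+C\varepsilon\le-F(m)/\lambda+C\varepsilon.$$

Choose compact subsets of the finitely many level sets of $\tilde v$, whose union $K$ has $\mu^0(K)>1-\varepsilon$. These subsets lie at positive distance from one another, so $\tilde v$ is Lipschitz and monotone on $K$. Let $u$ be given by Lemma 4. All velocities, and all positions reachable from $\operatorname{supp}\mu^0$, are bounded independently of $\varepsilon$. Hence $|\mathcal C(u)-J(\tilde v)|\le C\varepsilon$. This proves $\mathcal V=\inf_L\mathcal V_L=-F(m)/\lambda$.

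If $u$ is a minimizer, both terms on the right of (10) vanish for $v=v_u$. The Lipschitz map $v_u$ then satisfies (3), first $\mu^0$-a.e., and then on the whole support because $S$ has a closed graph. Conversely, a Lipschitz map satisfying (3) is monotone. Lemma 4 turns it into a jointly Lipschitz control with cost $J(v)=\mathcal V$. $\square$

*Remark 1.* The assumption on atoms cannot be dropped. If $\mu^0=\delta_0$, $U$ is the unit ball and $0<\lambda<T$, then $u=0$ is optimal although (3) has no solution.

### 3.3 Comparison of control sets

*Proof of Corollary 2.* (i) Here $h(z)=|z|+(T-\lambda)/2$, and $S(z)=\{\hat z\}$ for $z\ne0$. By (11),
$$\int\Big(x-m+T\frac{x-m}{|x-m|}\Big)d\mu^0=0.\tag{12}$$
The support has no isolated points, so a Lipschitz selection on $\operatorname{supp}\mu^0\setminus\{m\}$ extends to one on $\operatorname{supp}\mu^0$. This gives the criterion, and its form for $d=1$ is immediate.

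Suppose that the support is convex. If $m$ were outside its relative interior, some function $\langle e,x-m\rangle$ would be nonnegative and not identically zero on the support, contradicting (12). So the support contains a nontrivial segment centered at $m$, along which $(x-m)/|x-m|$ jumps.

(ii) For $z$ outside finitely many hyperplanes, the convex function maximized in (1) takes distinct values at the vertices of $U$, and $S(z)$ is a single vertex. A continuous solution of (3) is therefore vertex-valued on a dense subset of the support, hence on all of it. By connectedness it equals a constant $v_0\neq0$. Then $\mathcal V=J(v_0)>J(0)=\mathcal C(0)$, which is impossible.

(iii) Let $\nu$ be uniform on the triangle with vertices $(-\frac3{10},\varepsilon)$, $(\frac7{10},\varepsilon)$ and $(-\frac3{10},2\varepsilon)$, which does not contain $0$. Its first marginal has mean $\frac1{30}$ and gives mass $\frac{49}{100}$ to $(0,\infty)$. Hence, as $\varepsilon\downarrow0$,
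$$p:=\int\zeta\,d\nu(\zeta)\to(\tfrac1{30},0),\qquad q:=\int\hat\zeta\,d\nu(\zeta)\to(-\tfrac1{50},0).$$
Fix $\varepsilon$ with $\langle p,q\rangle<0$, and define a symmetric positive definite matrix $A$ by
$$TA^2=\mathrm{Id}-\hat q\hat q^\top-\frac{pp^\top}{\langle p,q\rangle},$$
so that $TA^2q=-p$. Take $U=A\,\overline{B(0,1)}$ and $\mu^0=(A^{-1})_\#\nu$.

For $\lambda=T$ we have $h(z)=|Az|$ and $\nabla F(0)=-A^{-1}(p+TA^2q)=0$. Thus $m=0\notin\operatorname{supp}\mu^0$. As $\eta:=T-\lambda\downarrow0$, the function $F$ converges uniformly, so $m\to0$ by strong convexity. Hence there is $\delta>0$ such that, for all small $\eta\ge0$, we have $|x-m+\eta v|\ge\delta$ for $x\in\operatorname{supp}\mu^0$ and $v\in U$.

By the first-order condition, any $v\in S(x-m)$ maximizes $\langle x-m+\eta v,\cdot\rangle$ over $U$. That is, $v=n(x-m+\eta v)$, where $n(z):=A^2z/|Az|$. By (7), $n$ is $k$-Lipschitz on $\{|z|\ge\delta\}$ for some $k$. When $k\eta<1$, it follows that $S(\cdot-m)$ is single-valued and $k/(1-k\eta)$-Lipschitz on the support. So (3) holds. $\square$

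## 4. Solution of $(\mathcal P_\infty^L)$

In Sections 4.1–4.3 we work under the assumptions of Theorem 3, and translate so that $m=0$. We let $\hat0$ be any fixed unit vector.

The proof rests on the fact that the excess cost of $u_L$ is produced inside the ball $B(0,1/L)$. An $L$-Lipschitz control cannot pay less on this ball for a given constant density, and it cannot lower the density faster than $u_L$ does. It could still bring a low-density region in from far away. We show that this costs more than it saves.

### 4.1 The excess cost

Set $w(t,y):=y/s(t)$ if $|y|<s(t)$, and $w(t,y):=\hat y$ otherwise. For $|v|\le1$, define
$$\ell(t,y,v):=\frac12|v-w(t,y)|^2+\frac{(|y|-s(t))_+}\lambda\big(1-\langle\hat y,v\rangle\big)\ \ge0.\tag{13}$$

**Lemma 5.** *Every $1$-Lipschitz curve $y:[0,T]\to\mathbb R^d$ satisfies*
$$\frac12\int_0^T|\dot y|^2dt-\frac{|y(T)|^2}{2\lambda}=-\frac1\lambda\Big(\frac{|y(0)|^2}2+Th(y(0))\Big)+\int_0^T\ell(t,y,\dot y)\,dt.\tag{14}$$
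*Consequently, for every admissible control $u$,*
$$\mathcal C(u)-\mathcal V=\mathcal E(u)+\frac{|\bar\mu(T)|^2}{2\lambda},\qquad\mathcal E(u):=\int_0^T\!\!\int\ell(t,y,u(t,y))\,d\mu(t)(y)\,dt.\tag{15}$$

*Proof.* Let
$$\begin{aligned}\Psi(t,v)&:=\frac{T-t}2|v|^2-\frac{|y(t)+(T-t)v|^2}{2\lambda}\\&\phantom{:}=-\frac{|y(t)|^2}{2\lambda}-\frac{T-t}\lambda\Big(\langle y(t),v\rangle-\frac{s(t)}2|v|^2\Big).\end{aligned}$$
The function $\psi(t):=\min_{|v|\le1}\Psi(t,v)$ is Lipschitz, and the minimum is attained at $w=w(t,y(t))$. Fix $t\in(0,T)$ at which $\psi$ and $y$ are differentiable. With $w$ frozen, $\Psi(\cdot,w)-\psi$ has a minimum at $t$, so
$$\dot\psi=-\tfrac12|w|^2-\langle p,\dot y-w\rangle,\qquad p:=\frac{y+(T-t)w}\lambda.$$
Since $p-w=(y-sw)/\lambda=(|y|-s)_+\hat y/\lambda$, this reads $\frac12|\dot y|^2+\dot\psi=\ell(t,y,\dot y)$. Integrating in time gives (14). Applying (14) to $y(t)=\Phi_t(x)$ and integrating against $\mu^0$ gives (15). $\square$

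Let $D:=B(0,1/L)$ and $t_L:=\min\{T,\,T-\lambda+1/L\}$, so that $s(t)<1/L$ for $t<t_L$. On $[0,t_L]\times D$ we have $u_L(t,y)=Ly$. Elsewhere $u_L=w$, and $\ell(t,y,u_L)$ vanishes. Define
$$g(t):=\int_D\ell(t,y,Ly)\,dy,\qquad G(L):=\int_0^{t_L}e^{-dLt}g(t)\,dt.\tag{16}$$

### 4.2 The lower bound

**Proposition 6.** *Suppose that $\mu^0\ge\rho\mathcal L^d$ on $B:=B(0,4/L)$, with $\rho>0$. Then $\mathcal E(u)\ge\rho\,G(L)$ for every $L$-Lipschitz control $u$. If equality holds, $u$ and $u_L$ have the same flow on $\operatorname{supp}\mu^0$.*

*Proof.* **Step 1: opposite points.** Let $t<t_L$ and $y\in D\setminus\{0\}$. Put $b:=\frac12(u(t,y)-u(t,-y))$, so that $|b|\le L|y|$. The vector $w(t,y)$ is a positive multiple of $y$, with $L|y|\le|w|\le1$. Hence, over the ball $\{|v|\le L|y|\}$, both terms of (13) are minimized at $v=Ly$, and the first one only there. Moreover, $\ell$ is strictly convex in $v$ and $\ell(t,-y,-v)=\ell(t,y,v)$. Therefore
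$$\ell(t,y,u(t,y))+\ell(t,-y,u(t,-y))\ge2\ell(t,y,b)\ge2\ell(t,y,Ly),\tag{17}$$
with equality throughout only if $u(t,y)=Ly$.

**Step 2: the cost inside $D$.** Let $\tau$ be the first time in $[0,t_L]$ at which $\Phi_t(\partial B)$ meets $\overline D$, and let $\tau:=t_L$ if there is none. For $y\in D$, the curve $t\mapsto\Phi_t^{-1}(y)$ starts in $B$ and avoids $\partial B$ before time $\tau$. Thus $\Phi_t^{-1}(D)\subset B$ for $t<\tau$. Since $\operatorname{Lip}(\Phi_t)\le e^{Lt}$, we get $\mu(t)\ge\rho e^{-dLt}\mathcal L^d$ on $D$. By (17),
$$\int_D\ell(t,y,u(t,y))\,d\mu(t)(y)\ge\rho\,e^{-dLt}g(t)\qquad\text{for }t<\tau.\tag{18}$$
If $\tau=t_L$, this proves $\mathcal E(u)\ge\rho G(L)$. In Steps 3 and 4 we assume that $\tau<t_L$.

**Step 3: the possible saving.** Define
$$\beta:=\frac{1/L-s(\tau)}\lambda>0,\qquad f(r):=\frac{r^2}2+\beta r,\qquad\Lambda:=\int_{B(0,1)}f(1-|z|)\,dz>0.$$
For $t\in[\tau,t_L)$ and $y\in D$, we have $L|y|\le|w|\le1$ and $(|y|-s(t))_+\le\lambda\beta$. Hence $\ell(t,y,Ly)\le f(1-L|y|)$, so $g(t)\le\Lambda L^{-d}$ and
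$$\rho\int_\tau^{t_L}e^{-dLt}g(t)\,dt\le\frac{\rho\Lambda e^{-dL\tau}}{dL^{d+1}}.\tag{19}$$
On the other hand, for $t\le\tau$ and $y\notin D$, we have $w=\hat y$ and $|y|-s(t)\ge\lambda\beta$. As $|v-\hat y|\ge1-\langle\hat y,v\rangle\ge0$, this gives
$$\ell(t,y,v)\ge f(1-\langle\hat y,v\rangle).\tag{20}$$

**Step 4: the cost outside $D$.** Choose $x_0\in\partial B$ whose trajectory $\gamma(t):=\Phi_t(x_0)$ satisfies $|\gamma(\tau)|\le1/L$. The $1$-Lipschitz function $\max\{|\gamma|,2/L\}$ goes from $4/L$ to $2/L$ on $[0,\tau]$, so its derivative is negative on a set of measure at least $2/L$. Hence there is a set $E\subset[0,\tau]$ of measure at least $2/L$ on which
$$|\gamma(t)|>2/L\qquad\text{and}\qquad\langle\hat\gamma(t),u(t,\gamma(t))\rangle<0.$$

Fix $t\in E$ and let $r_t:=e^{-Lt}/(2L)$. If $|x-x_0|<r_t$, then $y:=\Phi_t(x)$ satisfies $|y-\gamma(t)|<1/(2L)$, so $y\notin D$. By (7),
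$$\langle\hat y,u(t,y)\rangle\le|u(t,y)-u(t,\gamma(t))|+|\hat y-\hat\gamma(t)|\le2L|y-\gamma(t)|\le\frac{|x-x_0|}{r_t}.$$
For each $r\le r_t$, the set $B\cap B(x_0,r)$ contains a ball of radius $r/2$. By (20) and the layer-cake formula,
$$\int_{\mathbb R^d\setminus D}\ell(t,y,u(t,y))\,d\mu(t)(y)\ge\rho\int_{B\cap B(x_0,r_t)}f\Big(1-\frac{|x-x_0|}{r_t}\Big)dx\ge\rho\,2^{-d}r_t^d\Lambda.$$
Since $e^{-dLt}$ is decreasing, $\int_Ee^{-dLt}dt\ge\int_{\tau-2/L}^\tau e^{-dLt}dt$. The region $E\times(\mathbb R^d\setminus D)$ therefore contributes to $\mathcal E(u)$ at least
$$\frac{e^{2d}-1}{4^d}\cdot\frac{\rho\Lambda e^{-dL\tau}}{dL^{d+1}}.$$
As $e^{2d}-1>4^d$ for all $d\ge1$, this strictly exceeds the right side of (19). Together with (18), it gives $\mathcal E(u)>\rho G(L)$.

**Step 5: equality.** If $\mathcal E(u)=\rho G(L)$, then $\tau=t_L$ and (18) is an equality for a.e. $t$. By Step 1 and continuity, $u(t,y)=Ly$ on $D$ for a.e. $t<t_L$. Outside $[0,t_L]\times D$, the integrand of $\mathcal E(u)$ vanishes $d\mu(t)\,dt$-a.e., so $u=w=u_L$ almost everywhere there. By Fubini's theorem, $t\mapsto\Phi_t(x)$ is a trajectory of $u_L$ for $\mu^0$-a.e. $x$. The two flows then agree on the support by continuity. $\square$

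### 4.3 Proof of Theorem 3

Suppose that $\rho_-\mathcal L^d\le\mu^0\le\rho_+\mathcal L^d$ on $B(0,4/L)$, with $\rho_-\ge0$, and consider the flow of $u_L$. For $t\le t_L$ we have $\Phi_t^{-1}(y)=e^{-Lt}y$ on $D$. Hence $\mu(t)\le\rho_+e^{-dLt}\mathcal L^d$ on $D$, and $\mathcal E(u_L)\le\rho_+G(L)$.

For $x\notin D$ we have $\Phi_t(x)=x+t\hat x$, because $|x|+t\ge\max\{1/L,s(t)\}$. By (12),
$$\bar\mu(T)=\int_D\big(\Phi_T(x)-x-T\hat x\big)\,d\mu^0(x).$$
The flow is radial and outward, so the integrand is odd away from $0$ and has norm at most $T$. Subtracting $\rho_-\mathcal L^d$ from $\mu^0$ gives $|\bar\mu(T)|\le T\omega_d(\rho_+-\rho_-)L^{-d}$. By (15) and Proposition 6,
$$\rho_-G(L)\le\mathcal V_L-\mathcal V\le\mathcal C(u_L)-\mathcal V\le\rho_+G(L)+\frac{T^2\omega_d^2(\rho_+-\rho_-)^2}{2\lambda L^{2d}}.\tag{21}$$

*Part (a).* Take $\rho_\pm=\rho$ in (21). This shows that $u_L$ is optimal and gives the value. Any optimal $u$ has $\mathcal E(u)\le\rho G(L)$ by (15), so the equality case of Proposition 6 applies.

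*Part (b).* Take for $\rho_\pm$ the supremum and infimum of the density on $B(0,4/L)$. Both tend to $\rho(0)$, and $2d\ge d+1$. By (21), it suffices to show that $L^{d+1}G(L)\to\kappa$.

Put $a:=L(T-\lambda)$. The changes of variables $\xi=Lt$ and $z=Ly$ give
$$L^{d+1}G(L)=\int_0^{Lt_L}\exp(-d\xi)\Big[g_1(\xi-a)+\frac{g_2(\xi-a)}{\lambda L}\Big]\mathrm d\xi,\tag{22}$$
where, for $\sigma\le1$,
$$g_1(\sigma):=\frac12\int_{|z|<1}\Big(\frac{|z|}{\max\{|z|,\sigma\}}-|z|\Big)^2dz,\qquad g_2(\sigma):=\int_{|z|<1}(|z|-\sigma)_+(1-|z|)\,dz.$$
The function $g_1$ is constant for $\sigma\le0$ and vanishes at $1$. On $(0,1)$, its derivative is $-\frac{d\omega_d}{d+2}(1-\sigma)\sigma^{d-1}$. Thus
$$g_1(\sigma)=\frac{d\omega_d}{d+2}\int_{\sigma_+}^1(1-r)r^{d-1}\,\mathrm dr.$$
Also $g_2(\sigma)=g_2(0)-\sigma\omega_d/(d+1)$ for $\sigma\le0$. In particular, the bracket in (22) is bounded uniformly in $L\ge1$.

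- If $\lambda<T$, then $Lt_L\to\infty$ and the bracket tends pointwise to $\frac{\omega_d}{d+1}\big(\frac1{d+2}+\frac{T-\lambda}\lambda\big)$. Dominated convergence gives the first line of (5).
- If $\lambda=T$, then $a=0$ and $Lt_L=1$ for large $L$. The limit is $\int_0^1\exp(-d\xi)g_1(\xi)\,\mathrm d\xi$, which equals the second line of (5) by Fubini's theorem.

*Part (c).* Here $m=0$ by symmetry, part (a) applies with $\rho=\frac12$, and $Lt_L=a+1$. We have $g_1(\sigma)=\frac13(1-\sigma_+)^2$ and $g_2(\sigma)=\frac13(1-\sigma_+)^3+(-\sigma)_+$. Evaluating (22) gives
$$L^2G(L)=\frac13-\frac23e^{-1-a}+\frac1{\lambda L}\Big(a-\frac23+2e^{-1-a}\Big),$$
and (6) follows. $\square$

### 4.4 Comparison with the cube

The exponent $d+1$ reflects the fact that the population splits at a single point. With controls in a cube, it splits along hyperplanes and the exponent changes.

**Proposition 7.** *Let $U=[-1,1]^d$ and $0<\lambda<T$. Suppose that $\mu^0$ has a bounded density $\rho$ that is continuous at $\mathcal H^{d-1}$-a.e. point of each hyperplane $\{x_i=m_i\}$. Then*
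$$\lim_{L\to\infty}L^2(\mathcal V_L-\mathcal V)=\Big(\frac T\lambda-\frac23\Big)\sum_{i=1}^d\int_{\{x_i=m_i\}}\rho\,d\mathcal H^{d-1}.$$

*Proof.* Translate so that $m=0$. The function $F$ is the sum of the one-dimensional functions associated with the marginals of $\mu^0$. Their densities are continuous at $0$ by dominated convergence. Applying the one-dimensional control (4) in each coordinate gives an $L$-Lipschitz control, and Theorem 3(b) gives the upper bound.

Now let $u$ be any $L$-Lipschitz control, and let $\ell$ be the function (13) for $d=1$. Applying (14) to each coordinate yields
$$\mathcal C(u)-\mathcal V\ge\sum_{i=1}^d\int_0^T\!\!\int\ell(t,y_i,u_i(t,y))\,d\mu(t)(y)\,dt.$$
We treat $i=1$. Fix $\xi>0$, set $t=\xi/L$ and $\delta=L^{-1/2}$, and take $L$ so large that $t<T-\lambda$ and $\delta-t\ge2/L$. For $x'\in\mathbb R^{d-1}$, put $y(r):=\Phi_t(r,x')$ and $\phi(r):=u_1(t,y(r))$. The function $\phi$ is $Le^\xi$-Lipschitz, and
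$$\ell(t,y_1,\phi)\ge f_t(1-\hat y_1\phi),\qquad f_t(q):=\frac{q^2}2+\frac{T-\lambda-t}\lambda q.$$

If $\phi(r_0)=0$ for some $|r_0|\le\delta$, then $\ell\ge f_t(1-Le^\xi|r-r_0|)$ for $|r-r_0|\le e^{-\xi}/L$. Otherwise $\phi$ has constant sign on $[-\delta,\delta]$. Since $y_1(r)$ has the sign of $r$ for $|r|>t$, we then have $\ell\ge f_t(1)$ on an interval of length $\delta-t$. In both cases,
$$\int_{-2\delta}^{2\delta}\ell(t,y_1(r),\phi(r))\,dr\ge\frac{2e^{-\xi}}L\int_0^1f_t(q)\,dq=\frac{e^{-\xi}}L\Big(\frac{T-t}\lambda-\frac23\Big).$$
This bound does not depend on $u$. Multiply it by $\operatorname{ess\,inf}_{|r|\le2\delta}\rho(r,x')$, which tends to $\rho(0,x')$ for a.e. $x'$. Integrating in $(\xi,x')$, with $dt=d\xi/L$, and applying Fatou's lemma gives the lower bound. $\square$

## 5. Conclusions

For $\lambda\in(0,T]$ and atomless initial data, a Lipschitz minimizer exists exactly when the selection problem (3) has a Lipschitz solution. The answer depends on both the initial measure and the shape of the control set. For controls in the unit ball and a density that is constant and positive on $B(m,4/L)$, the best $L$-Lipschitz control is the saturated linear feedback (4). For densities continuous and positive at $m$, the same feedback attains the least possible loss to leading order.

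We do not claim that the radius $4/L$ is sharp. We have also not treated initial measures with atoms when $\lambda\in(0,T]$, or dynamics with interactions between the agents.
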